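\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}[theorem]{Remark}

\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sH}{\mathsf{H}}
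\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{\tilde\partial}

\begin{document}

\title[Generic controllability and duality]{On generic controllability and duality for smooth solutions of linear systems with variable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the controllability theorem of \textsc{Pillai} and \textsc{Shankar} to linear differential systems with rational or real analytic coefficients in at most three variables: The module of such a system is torsion-free if and only if its smooth solutions can be patched locally outside a hypersurface. The proof rests on a smooth \textsc{Poincar\'e} lemma, again outside a hypersurface, for systems of grade at least $n-1$ in any number $n$ of variables. For rational coefficients in two variables we obtain a global result: The functions which are smooth outside an algebraic curve form an injective cogenerator. All three bounds are sharp.
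\end{abstract}

\maketitle

\section{Introduction}

This paper determines in how many independent variables two basic theorems on smooth behaviors remain true for variable coefficients, once a singular hypersurface is allowed. For constant coefficients they read as follows.

\begin{theorem}[\cite{Ob,PS}]\label{thm:const}
The space $C^\infty(\R^n)$ is an injective cogenerator over $\C[\partial_1,\dots,\partial_n]$. The smooth behavior of a finitely generated module is controllable if and only if the module is torsion-free.
\end{theorem}

The injectivity is the fundamental principle of \textsc{Ehrenpreis}, \textsc{Malgrange}, and \textsc{Palamodov}. For ordinary differential equations with variable coefficients, signal spaces were found by \textsc{Fr\"ohler} and \textsc{Oberst} \cite{FO} and by \textsc{Zerz}.

\begin{theorem}[\cite{Ze}]\label{thm:zerz}
The real functions on $\R$ which are smooth outside a finite set form an injective cogenerator over $\R(t)[\frac{\dd}{\dd t}]$.
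\end{theorem}

In several variables the algebraic side of the theory is well developed \cite{PQ,CQR,Ba}. For example, let $A,B$ be submodules of a finitely generated projective module $P$ over a two-sided \textsc{Noether}ian domain. \textsc{Barakat} \cite{Ba} shows that the torsion-free factor of $P/A$ is projective if $A\cap B=0$ and $T=P/(A+B)$ has grade at least $2$. To read this as a statement about the controllable part of a behavior one needs analogues of Theorem~\ref{thm:const}. The rings of \cite{FO,Ze} are hereditary, and over them the hypothesis forces $T=0$.

Let $\cO$ be either the ring of complex polynomials on $X=\R^n$ or the ring of complex-valued real analytic functions on a connected open set $X\subset\R^n$. Let $k$ be its field of fractions and $D=k[\partial_1,\dots,\partial_n]$ the ring of differential operators. For a real-valued $h\in\cO\setminus\{0\}$ put $X_h=\{h\neq0\}$. A statement holds \textbf{at generic points} if it holds at every point of some $X_h$. Controllability at a point is the local form of the patching property of \textsc{Willems} (Definition~\ref{defn:contr}).

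\begin{theorem}\label{thm:A}
Let $n\le3$ and $R\in D^{p\times q}$. The following are equivalent:
\begin{enumerate}
\item[(a)] The module $M=D^{1\times q}/D^{1\times p}R$ is torsion-free.
\item[(b)] There is a matrix $Q$ over $D$ with $RQ=0$ such that, at generic points, every smooth germ $u$ with $Ru=0$ equals $Q\ell$ for a smooth germ $\ell$.
\item[(c)] The system $Ru=0$ is controllable at generic points.
\end{enumerate}
For each $n\ge4$ there is an equation with polynomial coefficients which satisfies \textup{(a)} and is controllable at no point.
\end{theorem}

The analytic content is the following theorem, in which $n$ is arbitrary. It concerns the systems whose general solution depends on functions of at most one variable.

\begin{theorem}\label{thm:B}
Let $T$ be a finitely generated $D$-module of grade at least $n-1$, and let $R_1,R_2,\dots$ be the matrices of a resolution of $T$ by free modules of finite rank. Fix $i\ge1$. At generic points, every smooth germ $f$ with $R_{i+1}f=0$ equals $R_iu$ for a smooth germ $u$. For $n\ge3$ the bound $n-1$ cannot be lowered.
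\end{theorem}

In the plane the same methods give a global result.

\begin{theorem}\label{thm:C}
Let $\cO$ be the polynomial ring, so that $D$ is the rational \textsc{Weyl} algebra, and let $\cF_n=\varinjlim_hC^\infty(X_h)$.
\begin{enumerate}
\item Let $n=2$, and let the rows of $R'$ generate the left kernel of $R\in D^{p\times q}$. Every $X_{h_0}$ contains an $X_h$ such that $Ru=f$ has a solution $u\in C^\infty(X_h)^q$ for each $f\in C^\infty(X_h)^p$ with $R'f=0$.
\item The $D$-module $\cF_n$ is an injective cogenerator if and only if $n\le2$.
\end{enumerate}
\end{theorem}

These theorems assume nothing about type, multiplicities of characteristics, or lower order terms. The closest earlier results known to us restrict the symbol, and in return they need no genericity. Local solvability for principal type is treated in \cite{NT}. For double characteristics lower order terms already matter \cite{CT}. The \textsc{Poincar\'e} lemma for $n-1$ complex vector fields in $n$ variables is studied in \cite{Tr76,CH}. \textsc{Isett}, \textsc{Mao}, \textsc{Oh}, and \textsc{Tao} \cite{IMOT} construct solution operators with controlled supports when the principal symbol is surjective at all nonzero complex covectors. The matrix $Q$ in (b) is the algebraic parametrization of \cite{PQ,CQR}. What we add is that it reaches every smooth solution. Our negative statements are short consequences of \textsc{Lewy}'s example \cite{Lew}.

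Section~\ref{sec:prelim} collects notions and quoted results. Section~\ref{sec:contr} deduces Theorem~\ref{thm:A} from Theorem~\ref{thm:B}. The latter needs a formal normal form (Section~\ref{sec:normal}) and a homotopy formula (Section~\ref{sec:key}), and is proved in Section~\ref{sec:exact}. Section~\ref{sec:plane} treats the plane. Appendix~\ref{sec:sharp} contains the three negative statements.

\medskip
\textbf{Convention:} Functions are complex-valued unless stated otherwise. Modules are left modules, and bases are written as columns. Whenever an operator is applied on $X_h$, it is understood that its coefficients lie in $\cO[1/h]$.

\section{Behaviors, grade, and generic points}\label{sec:prelim}

Let $M=D^{1\times q}/D^{1\times p}R$ and let $\cF$ be a $D$-module. The \textbf{behavior} $\Hom_D(M,\cF)$ is the space of solutions of $Ru=0$ in $\cF^q$. If the $p'$ rows of $R'$ generate the left kernel of $R$, then $\Ext^1_D(M,\cF)$ is the homology of
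\begin{equation}\label{eq:compat}
\cF^q\xrightarrow{R}\cF^p\xrightarrow{R'}\cF^{p'}.
\end{equation}
The smooth germs $C^\infty_z$ at a single point $z$ do not form a $D$-module, but
\[
\cG=\varinjlim_h\prod_{z\in X_h}C^\infty_z
\]
does. The sequence \eqref{eq:compat} is exact for $\cG$ if and only if it is exact for $C^\infty_z$ at generic $z$. For the ``only if'' part, choose a counterexample at each point where one exists and $0$ elsewhere, and apply exactness to this family. Thus Theorem~\ref{thm:B} says that $T$ is \textbf{acyclic}, by which we mean $\Ext^i_D(T,\cG)=0$ for all $i\ge1$.

\begin{defn}\label{defn:contr}
The system $Ru=0$ is \textbf{controllable at $z$} if, for any smooth solutions $u_1,u_2$ near $z$, all sufficiently small open neighborhoods $U$ of $z$ have the following property. For any disjoint relatively closed sets $K_1,K_2\subset U$ there is a smooth solution on $U$ which equals $u_1$ on $K_1$ and $u_2$ on $K_2$.
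\end{defn}

Taking $u_2=0$ shows that every solution germ at such a point is the germ of a smooth solution with arbitrarily small compact support.

A module $T$ has \textbf{grade} at least $c$ if $\Ext^i_D(T,D)=0$ for $i<c$. We use the following known results.

\begin{enumerate}
\item[(F1)] The ring $D$ is a two-sided \textsc{Noether}ian domain of global dimension at most $n$. For a finitely generated left or right module $N\ne0$, the module $\Ext^i_D(N,D)$ has grade at least $i$, and the grade of $N$ is $n-\dim\gr N$. Here $\gr N$ is the module over $\gr D=k[\xi_1,\dots,\xi_n]$ given by a good filtration \cite[Appendix~IV]{Bj}. In particular, grade at least $n$ means $\dim_kN<\infty$.

\item[(F2)] (\textsc{Riquier}, \textsc{Janet} \cite{Ja}.) If the row $w\in D^{1\times q}$ is nonzero in $M$, then at generic $z$ there is an analytic germ $u$ with $Ru=0$ and $(wu)(z)\ne0$. Indeed, $w$ reduces to a nonzero combination of parametric derivatives. One of these may be prescribed as $1$ at $z$, and all others as $0$.

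\item[(F3)] (\textsc{Holmgren} \cite[Theorem~8.6.5]{Ho}.) Let $P$ be a scalar operator of positive order with analytic coefficients, and let $u$ be a distribution. If a real smooth function $\varphi$ attains its maximum on $\supp u$ at $z\notin\supp Pu$, then the principal symbol of $P$ vanishes at $(z,\dd\varphi(z))$.

\item[(F4)] Let $a\in S^1(\R\times\R)$ be a scalar symbol with $\re a\le C$ and let $b\in S^0$ be a matrix symbol. Let both depend smoothly on $\sigma\in[0,1]$ and on parameters in a compact box. The forward \textsc{Cauchy} problem for $\partial_\sigma-(a+b)(\sigma,x,D_x)$ is well posed in each $H^s(\R)$. Its propagator is bounded in terms of $s$, $C$, and symbol seminorms \cite[Lemma~23.1.1, Theorem~23.1.2]{Ho}; the term $b$ is a bounded perturbation. Differentiating the equation shows that the propagator is smooth in all its arguments, each derivative losing finitely many derivatives in $x$.
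\end{enumerate}

\section{Controllability of torsion-free systems}\label{sec:contr}

The \textsc{Auslander} dual of $M$ is the right module $\Tr M=D^{p\times1}/RD^{q\times1}$. The torsion submodule of $M$ is isomorphic to $\Ext^1_D(\Tr M,D)$ \cite[Theorem~5]{CQR}. In this section we assume Theorem~\ref{thm:B}. It yields a criterion for any $n$.

\begin{prop}\label{prop:potential}
Let $M$ be torsion-free, and let $\Ext^i_D(\Tr M,D)$ have grade at least $n-1$ for all $i\ge2$. Then statement \textup{(b)} of Theorem~\ref{thm:A} holds.
\end{prop}

\begin{proof}
Extend the presentation of $\Tr M$ to a finite resolution by finitely generated projective modules whose third term is free. Its dual is a finite complex of projective modules
\[
C^0=D^{1\times p}\xrightarrow{\cdot R}C^1=D^{1\times q}\xrightarrow{\cdot Q}C^2\longrightarrow\cdots.
\]
Let $B^i\le C^i$ be the boundaries. There are exact sequences
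\[
0\to\Ext^i_D(\Tr M,D)\to C^i/B^i\to B^{i+1}\to0 .
\]
For $i\ge2$ the left term is acyclic by Theorem~\ref{thm:B}. The right term is acyclic if $C^{i+1}/B^{i+1}$ is. By descending induction $C^2/B^2$ is acyclic. Since $M$ is torsion-free, the complex is exact at $C^1$. Hence the solutions of $Ru=0$ over $\cG$, modulo the image of $Q$, form the group $\Ext^1_D(C^2/B^2,\cG)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A} for $n\le3$]
(a)$\Rightarrow$(b). By (F1) the module $\Ext^i_D(\Tr M,D)$ has grade at least $2\ge n-1$ for $i\ge2$. Apply Proposition~\ref{prop:potential}.

(b)$\Rightarrow$(c). On a small $U$ write $u_i=Q\ell_i$. Choose $\chi\in C^\infty(U)$ equal to $1$ near $K_1$ and to $0$ near $K_2$. Then $Q(\chi\ell_1+(1-\chi)\ell_2)$ is the required solution.

(c)$\Rightarrow$(a). Suppose that the row $w$ represents a nonzero torsion element. Then $Pw=w'R$ for some row $w'$ and some $P\in D$ of positive order. At a generic point there is a real linear function $\varphi$ such that $\dd\varphi$ is noncharacteristic for $P$ on a neighborhood $U$. By (F2) and (c) there is a solution $u$ with compact support in $U$ and $wu\ne0$. But $P(wu)=0$, which contradicts (F3).
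\end{proof}

\section{A formal normal form}\label{sec:normal}

We write the coordinates as $(t,x)\in\R^{n-1}\times\R$ and put $\partial=\partial/\partial x$ and $\partial_j=\partial/\partial t_j$.

\begin{defn}
A $D$-module $M$ is in \textbf{evolution form} if it is free over $k[\partial]$ with a basis $e=(e_1,\dots,e_m)^\top$, and there are integers $l_1,\dots,l_m$ such that
\[
\partial_je=A_je,\qquad A_j\in k[\partial]^{m\times m},\qquad\ord(A_j)_{aa'}\le l_a-l_{a'}+1 .
\]
\end{defn}

We put $A=\sum_jA_j\dd t_j$ and $\nabla=\dd-A$, where $\dd$ is the exterior derivative in $t$. This connection acts on $\C^m$-valued forms in the $\dd t_j$. It is flat, i.e., $\nabla^2=0$, because the $\partial_j$ commute. The \textsc{Koszul} resolution $D\otimes_{k[\partial]}M\otimes\Lambda^\bullet\C^{n-1}$ of $M$ identifies $\Ext^\bullet_D(M,\cF)$ with the cohomology of $\nabla$ on forms with coefficients in $\cF$.

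\begin{rmrk}\label{rmrk:finite}
If $\dim_kT<\infty$, then $\Ext^\bullet_D(T,\cF)$ is likewise the \textsc{de Rham} cohomology of a flat connection in all $n$ variables with matrices over $k$. Such a connection is trivial on simply connected open sets avoiding its poles. In particular $T$ is acyclic.
\end{rmrk}

\begin{lemm}\label{lemm:evol}
Let $T$ be finitely generated of grade at least $n-1$. After a real linear change of coordinates there is a submodule $T_0$ with $\dim_kT_0<\infty$ such that $M=T/T_0$ is in evolution form.
\end{lemm}

\begin{proof}
By (F1) the projective support of $\gr T$ is finite. Choose the coordinates such that the symbol $\xi$ of $\partial$ vanishes at none of its points. Then $\gr T$ is finite over $k[\xi]$, and $T$ is finite over the principal ideal domain $k[\partial]$. Its $k[\partial]$-torsion $T_0$ is the largest finite-dimensional $k[\partial]$-submodule. Since $T_0+\partial_jT_0$ is another one, $T_0$ is a $D$-submodule.

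Give $M$ the induced good filtration $F$. Choose $l_0$ such that $\xi$ is injective on $\gr_lM$ for $l\ge l_0$. For $l<l_0$ redefine
\[
F_l=\{v\mid\partial^iv\in F_{l_0}\text{ for }0\le i\le l_0-l\}.
\]
This does not change $F_{l_0-1}$. It follows that $\partial$ and the $\partial_j$ map $F_l$ into $F_{l+1}$ for all $l$. The intersection of the $F_l$ is a finite-dimensional $k[\partial]$-submodule, so $F_l=0$ for $l\ll0$. Now $\xi$ is injective in all degrees, and $\gr M$ is free over $k[\xi]$. Lift a homogeneous basis, and let the $l_a$ be its degrees.
\end{proof}

For a commutative differential $\C$-algebra $\cA$ and $r\ge1$ let $\Psi_r(\cA)$ be the ring of formal series $\sum_{\nu\le\nu_1}c_\nu\partial^\nu$ with $\nu\in\frac1r\Z$ and $c_\nu\in\cA$. The product is given by $\partial^\nu c=\sum_{i\ge0}\binom\nu i\partial_x^i(c)\,\partial^{\nu-i}$. The \textbf{order} is the largest exponent which occurs. We have $\ord[a,b]\le\ord a+\ord b-1$. We write $\delta_j$ for the derivative of the coefficients with respect to $t_j$.

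\begin{prop}\label{prop:normal}
Let $M$ be in evolution form. There are $r$ and $h$ such that on every connected, simply connected open $U\subset X_h$ there is $G\in\mathrm{GL}_m(\Psi_r(C^\infty(U)))$ with the following properties.
\begin{enumerate}
\item[(N1)] $G^{-1}\nabla G=\bigoplus_b(\dd-\lambda_b-B_b)$. Here $B_b$ is a matrix $1$-form of order at most $0$, and $\lambda_b=\sum_j\lambda_{bj}\dd t_j$ is scalar with $\lambda_{bj}=\sum_{0<\nu\le1}\lambda_{bj\nu}\partial^\nu$.
\item[(N2)] Each function $\re(e^{\pm\ii\pi\nu/2}\lambda_{bj\nu})$ vanishes identically or nowhere on $U$.
\item[(N3)] There are $W\in C^\infty(U)[\partial]^{m\times m}$ and $\kappa_1,\dots,\kappa_m\in\frac1r\Z$ such that $\diag(\partial^{-\kappa_a})WG$ has order $0$ and an invertible leading coefficient.
\end{enumerate}
\end{prop}

The proof follows the pattern of the \textsc{Hukuhara--Turrittin--Levelt} decomposition \cite{Lev}, over a skew field. For two variables, formal solutions involving fractional derivatives were constructed with \textsc{Newton} polygons by \textsc{Grigoriev} \cite{Gr}.

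\begin{proof}
Let $\bar k$ be the algebraic closure of $k$, let $\Psi$ be the skew field $\bigcup_r\Psi_r(\bar k)$, and put $V=\Psi\otimes_{k[\partial]}M$. The $\partial_j$ act on $V$ by the \textsc{Leibniz} rule. A basis of a finite-dimensional $\Psi$-space defines an order function, the maximum of the orders of the coordinates. Two order functions differ by a bounded amount. All limits below are taken over a fixed $\Psi_r(\bar k)$, which is complete.

An \textbf{exponent} is an element $\lambda=\sum_{0<\nu\le1}c_\nu\partial^\nu$ of $\Psi$, possibly $0$. For $\theta=\partial_j-\lambda$ the derivation $[\theta,-]$ of $\Psi$ does not raise orders. We call $\theta$ \textbf{bounded} on a space if there is an order function which $\theta$ does not raise. Then the powers of $\theta$ raise any given order function by at most a fixed constant. In Steps 1 and 2 we fix $j$.

\emph{Step 1: On each simple $\Psi[\partial_j]$-subquotient $N$ of $V$ some $\partial_j-\lambda$ is bounded.}
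Start with $\theta=\partial_j$. Write $N=\Psi[\theta]/\Psi[\theta]P$ with $P=\theta^l+\sum_{i=1}^la_i\theta^{l-i}$ irreducible and $a_i\in\Psi_r(\bar k)$. Put $\omega=\max_i(\ord a_i)/i$. If $\omega\le0$, then $\theta$ is bounded.

Let $\omega>0$, and give $\theta$ the weight $\omega$. The associated graded ring of $\Psi[\theta]$ is the commutative ring $\bar k[\xi^{\mathbb Q}][\tau]$. The leading form of $P$ is $p=\prod_i(\tau-c_i\xi^\omega)$, where not all $c_i$ vanish. No power of $\tau$ is divisible by $p$, so the order of $\theta^s\cdot1\in N$ is $s\omega+O(1)$. On the other hand, the basis $\partial^{-l_a}e_a$ shows that $\ord\partial_j^sv\le s+O(1)$ for $v\in V$, and hence for $v\in N$. Thus $\omega\le1$ at the start.

Suppose that $p=p_1p_2$ with coprime monic factors of positive degree. Lift them to monic $P_1,P_2$. The leading form of $P-P_1P_2$ can be written as $p_1q_2+q_1p_2$ with homogeneous $q_i$ and $\deg_\tau q_i<\deg_\tau p_i$. Adding lifts of the $q_i$ to the $P_i$ lowers the weight of the error. All weights lie in $\frac1r\Z+\omega\Z$, so iteration converges to a factorization of $P$. This is impossible.

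Hence $p=(\tau-c\xi^\omega)^l$ with $c\ne0$, and $\omega=\ord a_1\in\frac1r\Z$. Rewrite $P$ in terms of $\theta-c\partial^\omega$. This keeps $r$ and lowers $\omega$. After at most $r$ such substitutions we reach $\omega\le0$.

\emph{Step 2: One variable.}
Call a module of type $\lambda$ if $\theta=\partial_j-\lambda$ is bounded on it. Consider an extension $0\to N'\to N\to N''\to0$ with $N'$ of type $\mu$ and $N''$ of type $\lambda$. Lift a suitable basis of $N''$ to a column $v$. Then $\theta v=Bv+w$, where $\ord B\le0$ and $w$ has entries in $N'$.

If $\mu=\lambda$, multiply a suitable basis of $N'$ by a high power of $\partial$. Then $w$ has order at most $0$, so $N$ has type $\lambda$. If $\mu\ne\lambda$, then $\mu-\lambda$ has positive order, and
\[
y\longmapsto(\mu-\lambda)^{-1}\big(w-(\partial_j-\mu)y+By\big)
\]
is a contraction on columns over $N'$. Its fixed point satisfies $\theta(v-y)=B(v-y)$, so the extension splits.

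By induction on the length, $V=\bigoplus_\lambda V_\lambda$ with $V_\lambda$ of type $\lambda$. On $V_\mu$ with $\mu\ne\lambda$ the operator $\theta$ raises a suitable order function by exactly $\ord(\mu-\lambda)$. So $V_\lambda$ consists of the $v\in V$ for which the orders of the $\theta^sv$ are bounded above.

\emph{Step 3: All variables.}
We have $[\theta,\partial_i]\in\Psi$ and
\[
\theta^s\partial_iv=\partial_i\theta^sv+\sum_{a<s}\theta^a[\theta,\partial_i]\theta^{s-1-a}v .
\]
Hence every $\partial_i$ preserves $V_\lambda$. Treating the variables in turn, we get $V=\bigoplus_bV_b$ with pairwise different tuples $(\lambda_{bj})_j$ such that each $\theta_j=\partial_j-\lambda_{bj}$ is bounded on $V_b\neq0$.

We claim that $c=[\theta_i,\theta_j]\in\Psi$ has order at most $0$. Suppose that its order is $\gamma>0$. Use an order function on $V_b$ which $\theta_j$ does not raise. The operator $(\ad\theta_i)^s(\theta_j^s)$ is an integer combination of the $\theta_i^a\theta_j^s\theta_i^{s-a}$. So it raises orders by at most a constant independent of $s$. By the \textsc{Leibniz} rule it also equals $s!\,c^s$ plus products of $s$ factors. Each factor is $\theta_j$ or an element of $\Psi$ of order at most $\gamma$, and at least one is $\theta_j$. So the operator raises orders by exactly $s\gamma$, a contradiction.

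\emph{Step 4: A lattice.}
Choose $r$ such that the above data are defined over $\Psi_r(\bar k)$, and work over this field from now on. Its elements of order at most $0$ form a local principal ideal domain $\Psi^0$. Let $\cL_b$ be the $\Psi^0$-span of all $\theta_1^{s_1}\cdots\theta_{n-1}^{s_{n-1}}e_{ab}$, where $e_{ab}$ is the component of $e_a$ in $V_b$. The orders on $\cL_b$ are bounded above, so $\cL_b$ is freely generated by a basis of $V_b$. By the claim in Step 3 it is stable under the $\theta_j$. Put $\cL=\bigoplus_b\cL_b$.

The automorphism $g:c\partial^\nu\mapsto e^{2\pi\ii\nu}c\partial^\nu$ acts on $V$ through the coordinates with respect to $e$. It commutes with the $\partial_j$. By the characterization in Step 2 it permutes the $V_b$ together with their exponents, and hence it preserves $\cL$. Choose a basis of eigenvectors of the $\bar k$-space $\cL/\partial^{-1/r}\cL$. By averaging, lift it to a basis $w'_a$ of $\cL$ with $gw'_a=e^{-2\pi\ii\kappa_a}w'_a$. The numbers $\kappa_a\in\frac1r\Z$ may be taken arbitrarily large.

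The coordinates of $\partial^{\kappa_a}w'_a$ involve only integer powers of $\partial$. Deleting the negative powers gives the rows of a matrix $W$ over $\bar k[\partial]$. For large $\kappa_a$ the column $\diag(\partial^{-\kappa_a})We$ is congruent to $w'$ modulo $\partial^{-1/r}\cL$. So it is a basis of $\cL$.

\emph{Step 5: Control of the coefficients.}
Take a basis of $\cL$ composed of bases of the $\cL_b$. Truncating its coordinates gives a basis $e'=Ze$ congruent to it modulo $\partial^{-1}\cL$, where $Z$ has only finitely many terms. After a block diagonal change, the first basis takes the form $v=(1+Y)e'$, where $\ord Y\le-1$ and the diagonal blocks of $Y$ vanish. With $\Lambda_j=\bigoplus_b\lambda_{bj}$ we have
\[
\partial_jv=(\Lambda_j+B_j)v,\qquad\partial_je'=(\Lambda_j+C_j)e',
\]
where $B_j,C_j$ have order at most $0$ and $B_j$ is block diagonal. Define $G$ by $e=Gv$. Then (N1) and (N3) hold over $\bar k$.

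Comparing the two equations shows that $B_j$ is the block diagonal part of $C_j+YC_j$, and that for $b\ne b'$
\[
(\lambda_{bj}-\lambda_{b'j})Y_{bb'}=(\delta_jY+C_j+YC_j-B_jY)_{bb'}-[\lambda_{b'j},Y_{bb'}].
\]
For each pair choose $j$ with $\lambda_{bj}\ne\lambda_{b'j}$ and divide. This exhibits $Y$ as the fixed point of a contraction on off-diagonal matrices of order at most $0$. So $Y$ is obtained by iteration from $0$. Likewise $Z^{-1}$ is obtained from a finite truncation of itself by a geometric series. Consequently all coefficients of $G^{\pm1},\Lambda_j,B_j,W$, and the inverse of the leading coefficient in (N3), lie in a differential ring generated by finitely many elements of $\bar k$.

Such a ring is contained in a differential ring $\cO[1/h][\alpha]$, where the minimal polynomial of $\alpha$ has coefficients in $\cO[1/h]$ and an invertible discriminant. A branch of $\alpha$ on $U$ maps this ring to the analytic functions on $U$, compatibly with derivatives. This proves (N1) and (N3).

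Each function in (N2) is half the sum of two algebraic functions. So it is a root of a polynomial $y^sF(y)\in k[y]$ with $F(0)\neq0$ which does not depend on $U$. Enlarge $h$ so that the coefficients of $F$ and $1/F(0)$ lie in $\cO[1/h]$. By analyticity the function is identically zero or a root of $F$. In the second case it has no zeros.
\end{proof}

\section{A homotopy up to smoothing operators}\label{sec:key}

Let $I\subset\R^{n-1}$ be a product of compact intervals. Let $\cX$ be the space of $\C^m$-valued forms in the $\dd t_j$ with coefficients in $C^\infty(I;H^\infty(\R))$. A family of operators in $x$ is \textbf{smoothing} if it is a smooth family of bounded operators $H^{-s}\to H^s$ for every $s$. A \textbf{remainder} is a finite sum of operators
\[
f\longmapsto\int_{[0,1]^l}K(t,\sigma)\,f(\gamma_\sigma(t))\,\dd\sigma\qquad(l\ge0),
\]
acting on the coefficients of $f$. Here the \textbf{kernel} $K$ is smoothing, and $\gamma_\sigma$ is a composite of $l$ homotheties with fixed centers in $I$ and ratios $\sigma_1,\dots,\sigma_l$.

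We write $\lambda_{bj}(t,x,\ii\xi)$ for the result of replacing $\partial^\nu$ by $(\ii\xi)^\nu=e^{\pm\ii\pi\nu/2}|\xi|^\nu$, where $\pm\xi>0$. The key lemma integrates each block in a direction in which it does not grow. This idea is taken from \textsc{Treves} \cite{Tr76}.

\begin{lemm}\label{lemm:key}
Let $\nabla=\dd-A$ have smooth coefficients on an open set $U\subset\R^n$ and satisfy \textup{(N1)} there. Let $\chi,\chi_1\in C^\infty(I\times\R)$ have compact supports contained in $U$, with $\chi_1\ge0$ and $\chi_1=1$ near $\supp\chi$. Assume:
\begin{enumerate}
\item[(i)] For each $b$, $j$, and each sign, $\chi_1\re\lambda_{bj}(t,x,\ii\xi)$ is bounded above or bounded below on $\pm\xi\ge1$.
\item[(ii)] Each connection $\dd-\chi_1(\lambda_b+B_b)$ is flat.
\end{enumerate}
Replace $A$ by $\chi_1A$. Then there are an operator $\sH$ of degree $-1$ on $\cX$ and a remainder $S$ such that
\[
\chi^2f=\chi\nabla\sH f+Sf
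\]
for all $f\in\cX$ of positive degree with $\nabla(\chi f)=0$. If $I$ is replaced by smaller boxes, the number of kernels of $S$ and their norms $L^2\to H^s$ stay bounded, for each $s$.
\end{lemm}

\begin{proof}
Choose a smooth $\vartheta:\R\to[0,1]$ which is $0$ on $\xi\le1$ and $1$ on $\xi\ge2$. Let $a=\sum a_\nu\partial^\nu$ have coefficients supported in $\supp\chi_1$. Denote by $a^\pm$ a family of pseudodifferential operators in $x$, smooth in $t$, with symbol asymptotic to $\sum a_\nu\vartheta(\pm\xi)(\ii\xi)^\nu$. For a finite sum we take exactly this symbol. Write $\equiv$ for equality up to smoothing families. The symbol calculus \cite[Section~18.1]{Ho} gives $a^\pm b^\pm\equiv(ab)^\pm$ and $a^\pm b^\mp\equiv0$. A differential operator $a$ satisfies $a\equiv a^++a^-$.

Let $G_b$ be the $b$-th block column of $G$ and $G'_b$ the $b$-th block row of $G^{-1}$. For $\beta=(b,\pm)$ put
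\[
G_\beta=(\chi_1G_b)^\pm,\quad G'_\beta=(\chi_1G'_b)^\pm,\quad N_\beta=(\chi_1\lambda_b)^\pm+(\chi_1B_b)^\pm,\quad\nabla_\beta=\dd-N_\beta .
\]
By (N1) and (ii),
\begin{equation}\label{eq:inter}
\chi\sum_\beta G_\beta G'_\beta\equiv\chi,\quad
\chi\nabla G_\beta\equiv\chi G_\beta\nabla_\beta,\quad
\nabla_\beta G'_\beta\chi\equiv G'_\beta\nabla\chi,\quad
\Theta_\beta:=\nabla_\beta^2\equiv0 .
\end{equation}

Fix $\beta$. Let $c$ be the corner of $I$ whose coordinate $c_j$ is the left endpoint if the function in (i) is bounded above, and the right endpoint otherwise. Put $\gamma(\sigma,t)=c+\sigma(t-c)$. The $\sigma$-component of the connection $\gamma^*\nabla_\beta$ is
\[
\nabla'=\partial_\sigma-\sum_j(t_j-c_j)N_{\beta j}(\gamma(\sigma,t)).
\]
By the choice of $c$, (F4) applies to $\nabla'$, uniformly for all smaller boxes.

For a form $g$ of positive degree let $\iota g$ be the contraction of $\gamma^*g$ with $\partial_\sigma$. Solve $\nabla'w=\iota g$ with $w|_{\sigma=0}=0$, and put $\sH_\beta g=w|_{\sigma=1}$. The form $y=\gamma^*g-(\gamma^*\nabla_\beta)w$ does not contain $\dd\sigma$. It vanishes at $\sigma=0$ and equals $g-\nabla_\beta\sH_\beta g$ at $\sigma=1$. Applying $\gamma^*\nabla_\beta$ and contracting gives
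\[
\nabla'y=\iota(\nabla_\beta g)-(\iota\Theta_\beta)\wedge w .
\]
Take $g=G'_\beta\chi f$. By \eqref{eq:inter}, $\nabla_\beta g$ is a smoothing family applied to $f$, and $\Theta_\beta$ is smoothing. Express $w$ and $y$ by \textsc{Duhamel}'s formula and interchange the two integrals. This shows that $g-\nabla_\beta\sH_\beta g$ is a remainder applied to $f$.

Put $\sH=\sum_\beta G_\beta\sH_\beta G'_\beta\chi$. The first two relations in \eqref{eq:inter} give the asserted formula. The kernels are built from fixed families, propagators, and bounded scalar factors, and each contains a smoothing factor. This gives the uniform bounds.
\end{proof}

\section{When is a compatibility complex exact on smooth germs?}\label{sec:exact}

To remove the remainder by iteration we need a connection which is defined for all $x\in\R$ and is exactly flat. Multiplying $A$ by a cutoff destroys flatness when $n\ge3$. Instead we pull the module back along a map which collapses the $t$-directions for large $|x|$.

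\begin{lemm}\label{lemm:cut}
Let $M$ and $h$ be as in Proposition~\ref{prop:normal}. Let $f$ be a $\nabla$-closed smooth germ of positive degree at a point of $X_h$, taken as the origin. After a real linear change of $t$ there are an open box $\tilde U=(-\varepsilon,\varepsilon)^{n-1}\times J$ around the origin, a compact $J_0\subset J$, a flat connection $\tilde\nabla=\dd-\tilde A$ over $C^\infty(\tilde U)[\partial]$, and a $\tilde\nabla$-closed smooth form $\tilde f$ on $\tilde U$ such that:
\begin{enumerate}
\item $\tilde A=A$ and $\tilde f=f$ near the origin.
\item $\tilde\nabla$ satisfies \textup{(N1)} with data $\tilde G,\tilde\lambda_b,\tilde B_b$. For each sign, each $\re\tilde\lambda_{bj}(t,x,\ii\xi)$ is bounded above or bounded below on $\tilde U\times\{\pm\xi\ge1\}$.
\item $\tilde A,\tilde f,\tilde\lambda_b,\tilde B_b$ vanish for $x\notin J_0$.
\end{enumerate}
\end{lemm}

\begin{proof}
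Work on a small ball $U$ on which $f$ is defined and closed. By (N2) each form $\sum_j\re(e^{\pm\ii\pi\nu/2}\lambda_{bj\nu})\dd t_j$ vanishes identically or nowhere. For each $(b,\pm)$ let $\nu_0$ be the largest $\nu$ for which it is nonzero, if there is one. Choose the $t$-coordinates such that all components of these finitely many leading forms are nonzero at the origin. Shrink $U$ so that they have no zeros.

Choose $J$ with $\{0\}\times\bar J\subset U$, and $\psi\in C_c^\infty(J)$ with $0\le\psi\le1$ and $\psi=1$ near $0$. Put
\[
J_0=\supp\psi,\qquad\Phi(t,x)=(\psi(x)t,x).
\]
We take $\varepsilon$ so small that the closure of $\tilde U$ lies in $U$, and we will decrease it finitely many times.

From now on $M$ denotes the free $C^\infty(U)[\partial]$-module on $e$, with $\partial_je=A_je$. It is free over $C^\infty(U)$. Let $\tilde M=C^\infty(\tilde U)\otimes_{C^\infty(U)}M$ be its pullback along $\Phi$, and write $\tilde w=1\otimes w$. The pullback of a flat connection is flat. So the chain rule
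\begin{equation}\label{eq:chain}
\tp\tilde w=\widetilde{\partial w}+\psi'\sum_jt_j\widetilde{\partial_jw},\qquad\tp_j\tilde w=\psi\,\widetilde{\partial_jw}
\end{equation}
and the \textsc{Leibniz} rule define commuting operators on $\tilde M$.

\emph{Step 1: The connection.}
Filter $\tilde M$ by giving $\widetilde{\partial^ie_a}$ the degree $i+l_a$. Then $\tp$ induces linear maps $\gr_l\to\gr_{l+1}$. At $t=0$ they are the maps induced by $\partial$. Their matrices do not depend on $l$ for $l\ge\max_al_a$. Hence, for small $\varepsilon$, the $\tp^i\tilde e_a$ form a basis of $\tilde M$. Define $\tilde A$ by $\tp_j\tilde e=\tilde A_j\tilde e$, where $\partial$ acts as $\tp$. The connection $\tilde\nabla$ is flat, and $\tilde A$ satisfies (1) and (3).

\emph{Step 2: The form.}
The dual $M^\vee=\Hom_{C^\infty(U)}(M,C^\infty(U))$ carries a flat connection $\mathbf d$ in all $n$ variables. Its $x$-component is $(\mathbf d_x\eta)(w)=\partial(\eta(w))-\eta(\partial w)$. Evaluation at $e$ identifies the $M^\vee$-valued forms which are free of $\dd x$ and killed by $\mathbf d_x$ with the $\C^m$-valued forms in the $\dd t_j$. It takes $\mathbf d$ to $\nabla$. The same holds for $\tilde M$.

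So $\Phi^*f=f'+\dd x\wedge f''$ is a closed $\tilde M^\vee$-valued form, where $f',f''$ are free of $\dd x$. Define $\eta$ by
\[
\eta(\tilde e)=0,\qquad\eta(\tp^{i+1}\tilde e)=\partial\big(\eta(\tp^i\tilde e)\big)-f''(\tp^i\tilde e).
\]
Then $\mathbf d_x\eta=f''$. The form $\tilde f=\Phi^*f-\mathbf d\eta$ is closed and free of $\dd x$, hence killed by $\mathbf d_x$. Both $f''$ and $\eta$ vanish for $x\notin\supp\psi'$, and $\Phi^*f$ vanishes for $x\notin J_0$. So $\tilde f$ satisfies (1) and (3).

\emph{Step 3: Fractional powers of $\tp$.}
Extend scalars from $M$ to $\Psi_r(C^\infty(U))$, and let $v=G^{-1}e$ have the blocks $v_b$. Then $\partial_jv_b=(\lambda_{bj}+B_{bj})v_b$. Fix $b$ and write $[\nu]$ for the pullback of the column $\partial^\nu v_b$. Let $\tilde E_b$ be the space of formal series $\sum_{\nu\le\nu_1}c_\nu[\nu]$ with rows $c_\nu$ over $C^\infty(\tilde U)$. Formula \eqref{eq:chain} defines commuting operators on $\tilde E_b$. The natural map $\tilde M\to\bigoplus_b\tilde E_b$ respects them. Explicitly,
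\[
\tp(c[\nu])=\rho c[\nu+1]+(\partial_xc)[\nu]+\sum_{l\ge1}c\,\Gamma_l(\nu)[\nu+1-\tfrac lr],
\qquad\rho=1+\psi'\sum_jt_j\,(\lambda_{bj1}\circ\Phi).
\]
The matrices $\Gamma_l(\nu)$ are polynomial in $\nu$, because binomial coefficients are. The coefficients of $\tp_j(c[\nu])$ are polynomial in $\nu$ for the same reason. We may assume $|\rho-1|<\frac12$. For integers $\kappa\ge0$ we get
\begin{equation}\label{eq:power}
\tp^\kappa(c[\nu])=\rho^\kappa\sum_{l\ge0}\big(Q_l(\kappa,\nu)c\big)[\nu+\kappa-\tfrac lr],\qquad Q_0=1,
\end{equation}
with differential operators $Q_l(\kappa,\nu)$ in $x$. They are polynomial in $(\kappa,\nu)$. This follows by induction on $l$: the difference $Q_l(\kappa+1,\nu)-Q_l(\kappa,\nu)$ is obtained from the $Q_{l'}(\kappa,\nu)$ with $l'<l$ by operations polynomial in $(\kappa,\nu)$.

Use \eqref{eq:power}, with the principal branch of $\rho^\kappa$, to define $\tp^\kappa$ for all $\kappa\in\frac1r\Z$. For every function $a$ we then have
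\[
\tp^\kappa\tp^{\kappa'}=\tp^{\kappa+\kappa'},\qquad
\tp^\kappa a=\sum_{i\ge0}\tbinom\kappa i\partial_x^i(a)\,\tp^{\kappa-i},\qquad
\tp_j\tp^\kappa=\tp^\kappa\tp_j .
\]
Indeed, apply both sides to $c[\nu]$, compare coefficients, and divide by $\rho^{\kappa+\kappa'}$ or $\rho^\kappa$. The results are polynomial identities in $\kappa,\kappa'$, and they hold for all large integers.

Thus $\tilde E_b$ is a $\Psi_r(C^\infty(\tilde U))$-module on which $\partial^\kappa$ acts as $\tp^\kappa$. It is free on $\tilde v_b=[0]$, since $\tp^\kappa\tilde v_b$ has the leading term $\rho^\kappa[\kappa]$. Define $\tilde G$ by $\tilde e=\tilde G\tilde v$.

\emph{Step 4: The matrix $\tilde G$ is invertible.}
Let $C$ be the leading coefficient in (N3). By Step 1 the pullback of $We$ equals $\tilde W\tilde e$ for a matrix $\tilde W$ of differential operators. The matrix $\diag(\partial^{-\kappa_a})\tilde W\tilde G$ has order $0$. Its leading coefficient has the entries $(C_{aa'}\circ\Phi)\rho_{a'}^{-\kappa_a}$, where $\rho_{a'}$ belongs to the block containing $a'$. This is invertible at $t=0$, and hence on $\tilde U$ for small $\varepsilon$. So $\tilde G$ has a left inverse. Taking \textsc{Taylor} series at all points embeds $\Psi_r(C^\infty(\tilde U))$ into a product of skew fields. Hence the left inverse is two-sided.

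\emph{Step 5: The new exponents.}
Fix $b$. With a commuting variable $\zeta$ put
\[
\lambda_j(\zeta)=\sum_\nu(\lambda_{bj\nu}\circ\Phi)\zeta^\nu,\qquad
\tilde\zeta=\zeta+\psi'\sum_jt_j\lambda_j(\zeta),
\]
and expand $\lambda_j(\zeta)=\sum_{\nu\le1}\mu_{j\nu}\tilde\zeta^\nu$. Identify $[\nu]$ with $\zeta^\nu\tilde v_b$. Up to terms of order at most $\nu$, the operator $\tp$ multiplies $c[\nu]$ by $\tilde\zeta$. So $\tp^\kappa\tilde v_b$ equals $\tilde\zeta^\kappa\tilde v_b$ up to order $\kappa-1$. This holds for integers $\kappa\ge0$, and by polynomiality for all $\kappa$. Now \eqref{eq:chain} gives
\[
\tp_j\tilde v_b=(\tilde\lambda_{bj}+\tilde B_{bj})\tilde v_b,\qquad
\tilde\lambda_{bj}=\psi\sum_{0<\nu\le1}\mu_{j\nu}\partial^\nu,
\]
where $\tilde B_{bj}$ is $\psi$ times a matrix of order at most $0$. This proves (N1) and the rest of (3).

Fix a sign. Substitute $\zeta^\nu=e^{\pm\ii\pi\nu/2}y^\nu$ and $\tilde\zeta^\nu=e^{\pm\ii\pi\nu/2}\tilde y^\nu$, and write $\lambda_j(\zeta)=\pm\ii\ell_j(y)$. Then $\tilde y=y+\psi'\sum_jt_j\ell_j(y)$. The coefficients of the $\ell_j$ with $\nu>\nu_0$ are real. The coefficient of $\tilde y^\nu$ in $\ell_j$ depends only on those with exponents at least $\nu$, and it is real if they are. Hence $\re(e^{\pm\ii\pi\nu/2}\mu_{j\nu})=0$ for $\nu>\nu_0$, and for all $\nu$ if $\nu_0$ does not exist.

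At $t=0$ we have $\mu_{j\nu}=\lambda_{bj\nu}$ for $\nu>0$. So for small $\varepsilon$ the real part at $\nu_0$ has constant sign and is bounded away from $0$ on $\tilde U$. Therefore $\re\sum_{\nu>0}\mu_{j\nu}(\ii\xi)^\nu$ is bounded on one side. Multiplication by $\psi$ preserves this, which proves (2).
\end{proof}

\begin{proof}[Proof of the exactness in Theorem~\ref{thm:B}]
By Lemma~\ref{lemm:evol} and Remark~\ref{rmrk:finite} it suffices to treat a module $M$ in evolution form. For $n=1$ it is free, so let $n\ge2$. By Lemma~\ref{lemm:cut} we have to show that $\tilde f$ is $\tilde\nabla$-exact near the origin. Extend $\tilde A$ and $\tilde f$ by zero to all $x\in\R$, and drop the tildes.

Choose $\chi,\chi_1\in C_c^\infty(J)$ with $\chi=1$ near $J_0$, $\chi_1\ge0$, and $\chi_1=1$ near $\supp\chi$. By (3), multiplication by $\chi_1$ changes none of $A,\lambda_b,B_b$, and $\chi$ commutes with $\nabla$. So Lemma~\ref{lemm:key} applies on $I=[-\delta,\delta]^{n-1}$ for $\delta\le\varepsilon/2$. Let $\sH_0$ be the usual radial homotopy for $\dd$ with center $0$.

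Let $g\in\cX$ be any $\nabla$-closed form of positive degree. Since $A$ vanishes near the support of $1-\chi^2$, we have $(1-\chi^2)g=\nabla\sH_0(1-\chi^2)g$. Together with Lemma~\ref{lemm:key} this shows that $g-Sg$ is exact. Thus $Sg$ is closed, i.e., $\dd Sg=A\wedge Sg$. The identity $1=\dd\sH_0+\sH_0\dd$ gives
\[
Sg=\nabla\sH_0Sg+S'g,\qquad S'g:=A\wedge\sH_0Sg+\sH_0(A\wedge Sg).
\]
So $g-S'g$ is exact and $S'g$ is closed.

The operator $S'$ is a remainder. Its kernels have norm $O(\delta)$ on $L^2$, because $\sH_0$ contains the factors $t_j$. Fix $\delta$ such that the suprema of these norms have sum at most $\frac12$. Put $|g|_l=\max_{|\alpha|=l}\sup_t\|\partial_t^\alpha g\|_{L^2}$. All homotheties have ratio at most $1$, so
\[
|S'g|_l\le\tfrac12|g|_l+C_l\sum_{i<l}|g|_i .
\]
Hence, for every $l$, the operator $S'$ is a contraction for a suitable equivalent norm on $C^l(I;L^2)$. It is also continuous from $C^\infty(I;L^2)$ to $\cX$. So $g=\sum_{s\ge0}S'^sf$ converges in $\cX$ and is closed. Therefore $f=g-S'g$ is exact.
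\end{proof}

\section{A generalization of Theorem~\ref{thm:zerz} to the plane}\label{sec:plane}

In this section $n=2$ and $\cO$ is the polynomial ring. We first treat single operators. The passage from compact sets to open sets follows \textsc{Malgrange}'s method of $P$-convexity.

\begin{prop}\label{prop:onto}
For every finite set $\Sigma\subset D\setminus\{0\}$ there is an $h$ such that the components of $X_h$ are simply connected and every $P\in\Sigma$ maps $C^\infty(X_h)$ onto itself.
\end{prop}

\begin{proof}
After a real linear change of coordinates, the coefficient of $\partial_t^m$, $m=\ord P$, is nonzero for each $P\in\Sigma$. We remove its zeros and poles and divide by it. We may assume $m\ge1$. Then $D/DP$ is in evolution form, with the basis $1,\partial_t,\dots,\partial_t^{m-1}$ and $l_a=a-1$. Choose $h$ such that Proposition~\ref{prop:normal} applies to all these modules.

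\emph{Step 1: The cells.}
We use cylindrical algebraic decomposition \cite[Chapter~2]{BCR}. After multiplying $h$ by a polynomial in $t$, the finitely many components of $X_h$ have the form
\[
\Omega=\{t_-<t<t_+,\ g_-(t)<x<g_+(t)\},
\]
where $g_\pm$ are analytic and semialgebraic, or infinite. Put
\[
\varphi=ct+x^2+(g_+(t)-x)^{-1}+(x-g_-(t))^{-1},
\]
omitting terms with infinite $g_\pm$. The principal symbol of $P$ at $\dd\varphi$ is a monic polynomial in $c$. Choose $c\in\R$ such that it does not vanish identically on $\Omega$. Its zero set $Z\subset\Omega$ is then semialgebraic of dimension at most $1$.

Remove finitely many further lines $t=\mathrm{const}$, and restrict $\varphi$ and $Z$ to the new cells. We can arrange, for all $P$ and all cells at once, that $Z$ is a finite union of graphs of continuous functions on $(t_-,t_+)$. This defines $h$. Fix $P$ and $\Omega$.

\emph{Step 2: Supports.}
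Let $P^\top$ be the transposed operator and let $K\subset\Omega$ be compact. Let $u\in\cE'(\Omega)$ satisfy $\supp P^\top u\subset K$. Apply (F3) to the functions $\pm t$. It shows that $P^\top$ is injective on $\cE'(\Omega)$, and that $\supp u$ lies over the smallest interval containing the projection of $K$. The part of $Z$ over this interval is compact. By (F3) the maximum of $\varphi$ on $\supp u$ is attained there or in $K$. Hence $\supp u$ lies in a compact set $K'\subset\Omega$ which depends only on $K$.

\emph{Step 3: Compact sets.}
Let $C^\infty(K)$ be the quotient of $C^\infty(\Omega)$ by the functions vanishing to infinite order on $K$. It is a \textsc{Fr\'echet} space with dual $\cE'(K)$. Choose $\chi,\chi_1\in C_c^\infty(\Omega)$ as in Lemma~\ref{lemm:key} with $\chi=1$ near $K$, and an interval $I$ containing the projection of $\supp\chi_1$. Condition (i) follows from (N2), since $\Omega$ is connected. Condition (ii) is automatic for one variable $t$.

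Let $\sH_0$ be integration in $t$ from an endpoint of $I$, and put $S'=\chi_1A\sH_0S$. For every $1$-form $f\in\cX$ the lemma gives
\[
f-S'f=\nabla(\sH+\sH_0S)f\quad\text{near }K .
\]
The operator $S'$ maps $C^l(I;L^2)$ continuously to $C^{l+1}(I;H^\infty)$, with supports in $\supp\chi_1$. By the theorems of \textsc{Rellich} and \textsc{Ascoli} it is compact on $C^0(I;L^2)$. So $1-S'$ has a range of finite codimension there. If $f-S'f\in\cX$, then $f\in\cX$ by induction on $l$. Hence $\nabla$ has a range of finite codimension in $C^\infty(K)^m\dd t$.

The equation $\nabla u=(0,\dots,0,g)^\top\dd t$ implies $Pu_1=g$. So the range of $P$ on $C^\infty(K)$ has finite codimension and is therefore closed. It is dense by Step 2. Thus $P$ is onto on $C^\infty(K)$, and $P^\top\cE'(K)$ is weak$^*$ closed in $\cE'(\Omega)$.

\emph{Step 4: The whole cell.}
By Steps 2 and 3 the space
\[
P^\top\cE'(\Omega)\cap\cE'(K)=P^\top\cE'(K')\cap\cE'(K)
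\]
is weak$^*$ closed for every $K$. Each equicontinuous subset of $\cE'(\Omega)$ lies in some $\cE'(K)$. By the \textsc{Banach--Dieudonn\'e} theorem $P^\top\cE'(\Omega)$ is weak$^*$ closed. A continuous linear map of \textsc{Fr\'echet} spaces is onto if its transpose is injective with weak$^*$ closed range; see \cite[Chapter~37]{Tr67} for both results. So $P$ is onto on $C^\infty(\Omega)$.
\end{proof}

The step from operators to systems is algebraic, and the modules of grade at least $2$ are the only obstruction. The dual basis argument below is familiar from hereditary rings \cite{Levy}.

\begin{lemm}\label{lemm:baer}
Let $\cF$ be a $D$-module on which every nonzero $P\in D$ is surjective. If $\Ext^1_D(T,\cF)=0$ for all finitely generated $T$ of grade at least $2$, then $\cF$ is injective.
\end{lemm}

\begin{proof}
We verify \textsc{Baer}'s criterion for a homomorphism $\phi:\mathfrak a\to\cF$ on a nonzero left ideal. Inside the skew field of fractions of $D$, the dual and the double dual are $\mathfrak a^*=\{q\mid\mathfrak aq\subset D\}$ and $\mathfrak b=\{a\mid a\mathfrak a^*\subset D\}$. We have $\mathfrak a\subset\mathfrak b\subset D$ and $\mathfrak b^*=\mathfrak a^*$. As a dual, $\mathfrak b$ is a second syzygy, hence projective by (F1). The long exact sequence now shows that $\mathfrak b/\mathfrak a$ has grade at least $2$. So $\phi$ extends to $\mathfrak b$.

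Choose finitely many $a_i\in\mathfrak b$ and $q_i\in\mathfrak b^*$ with $a=\sum_i(aq_i)a_i$ for all $a\in\mathfrak b$. Choose $0\ne s\in D$ with all $q_is\in D$, and $g_i\in\cF$ with $sg_i=\phi(a_i)$. Then
\[
\phi(a)=\sum_i(aq_i)sg_i=a\sum_i(q_is)g_i ,
\]
and the right-hand side is defined for all $a\in D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C} for $n\le2$]
For $n=1$ complexify Theorem~\ref{thm:zerz}. Let $n=2$. For every finite $\Sigma\subset D\setminus\{0\}$ choose $h(\Sigma)$ as in Proposition~\ref{prop:onto}. Let $\cF$ be the $D$-module of families $f_\Sigma\in C^\infty(X_{h(\Sigma)})$ defined for all sufficiently large $\Sigma$, where two families are identified if they eventually agree.

By Proposition~\ref{prop:onto}, (F1), and Remark~\ref{rmrk:finite}, the module $\cF$ satisfies the hypotheses of Lemma~\ref{lemm:baer}. So \eqref{eq:compat} is exact for $\cF$. Choosing a counterexample for every $\Sigma$ which has one, we see that \eqref{eq:compat} is exact for $C^\infty(X_{h(\Sigma)})$ for all large $\Sigma$. If $1/h_0\in\Sigma$, then $X_{h(\Sigma)}\subset X_{h_0}$. This proves (1), which implies that $\cF_2$ is injective.

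By (F2) every nonzero cyclic module has a nonzero analytic solution on some disc. Its extension by zero is smooth outside a circle and is a nonzero solution in $\cF_2$. An injective module with this property is a cogenerator.
\end{proof}

Thus the dictionary between modules and behaviors in \cite[Section~2]{Ba} applies to $\cF_2$, over a noncommutative ring which has nonzero modules of grade $2$. Applying part (1) to the pair $Q,R$ of Section~\ref{sec:contr} also shows that a torsion-free system with rational coefficients in the plane has smooth potentials on all of a suitable $X_h$.

\begin{rmrk}
The exceptional sets in Theorems~\ref{thm:B} and~\ref{thm:C} cannot be dropped: \textsc{Mizohata}'s operator $\partial_t+\ii t\partial_x$ is not locally solvable at points with $t=0$. We do not know whether Theorem~\ref{thm:A} has a global version in three variables. Torsion-freeness is decidable for coefficients in $\mathbb Q(x_1,\dots,x_n)$ \cite{CQR}, so for $n\le3$ generic controllability is decidable as well. We claim no algorithm for the exceptional hypersurface.
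\end{rmrk}

\appendix

\section{The three bounds are sharp}\label{sec:sharp}

We return to the coordinates $x_1,\dots,x_n$. Let $L=\partial_1+\ii\partial_2-2\ii(x_1+\ii x_2)\partial_3$. \textsc{Lewy} \cite{Lew} constructed $f\in C^\infty(\R^3)$ such that $Lw=f$ has no smooth solution on any nonempty open set. The same is then true with further variables as parameters. So for $n\ge3$ the operator $L$ is not onto on $\cF_n$, and $\cF_n$ is not injective. This completes the proof of Theorem~\ref{thm:C}.

For $n\ge3$ the module $D/(DL+D\partial_4+\dots+D\partial_n)$ has the $k$-basis $\partial_2^a\partial_3^b$, so its grade is $n-2$. A relation $PL+\sum_{j\ge4}P_j\partial_j=0$ forces $P\in\sum_{j\ge4}D\partial_j$, and hence $Pf=0$. The right-hand side $(f,0,\dots,0)$ therefore satisfies all compatibility conditions, and it is attained near no point. This completes the proof of Theorem~\ref{thm:B}. The next proposition completes that of Theorem~\ref{thm:A}.

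\begin{prop}
For $n\ge4$ the module of the equation $\partial_4u_1=Lu_2$ is torsion-free, and the equation is controllable at no point.
\end{prop}

\begin{proof}
Suppose that $PL+P'\partial_4=0$. Write $P=P_0+P_1\partial_4$ with $P_0$ free of $\partial_4$. Then $P_0L=0$, so $(P,P')=P_1(\partial_4,-L)$. The module is therefore isomorphic to the left ideal $DL+D\partial_4$, which is torsion-free.

The pair $(f,0)$ is a solution. Suppose that the equation is controllable at $z$. Then there is a compactly supported smooth solution $(u_1,u_2)$ with $u_1=f$ near $z$. For $x'$ near $(z_1,z_2,z_3)$ we get
\[
f(x')=u_1(x',z_4,\dots,z_n)=L\int_{-\infty}^{z_4}u_2(x',s,z_5,\dots,z_n)\,\dd s ,
\]
contrary to the choice of $f$.
\end{proof}

\begin{thebibliography}{IMOT}

\bibitem[Ba]{Ba} M.~Barakat, \emph{On subdirect factors of a projective module and applications to system theory}, arXiv preprint, May 2013.

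\bibitem[BCR]{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem[Bj]{Bj} J.-E.~Bj\"ork, \emph{Analytic $\mathcal D$-modules and applications}, Kluwer, 1993.

\bibitem[CH]{CH} P.~Cordaro and J.~Hounie, \emph{Local solvability for a class of differential complexes}, Acta Math. \textbf{187} (2001), 191--212.

\bibitem[CQR]{CQR} F.~Chyzak, A.~Quadrat, and D.~Robertz, \emph{Effective algorithms for parametrizing linear control systems over Ore algebras}, Appl. Algebra Engrg. Comm. Comput. \textbf{16} (2005), 319--376.

\bibitem[CT]{CT} F.~Cardoso and F.~Treves, \emph{A necessary condition of local solvability for pseudo-differential equations with double characteristics}, Ann. Inst. Fourier \textbf{24} (1974), no.~1, 225--292.

\bibitem[FO]{FO} S.~Fr\"ohler and U.~Oberst, \emph{Continuous time-varying linear systems}, Systems Control Lett. \textbf{35} (1998), 97--110.

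\bibitem[Gr]{Gr} D.~Grigoriev, \emph{Analogue of Newton--Puiseux series for non-holonomic D-modules and factoring}, arXiv:0811.1367.

\bibitem[H\"o]{Ho} L.~H\"ormander, \emph{The analysis of linear partial differential operators I, III}, Springer, 1983, 1985.

\bibitem[IMOT]{IMOT} P.~Isett, Y.~Mao, S.-J.~Oh, and Z.~Tao, \emph{Integral formulas for under/overdetermined differential operators via recovery on curves and the finite-dimensional cokernel condition I: General theory}, arXiv:2509.04617.

\bibitem[Ja]{Ja} M.~Janet, \emph{Le\c{c}ons sur les syst\`emes d'\'equations aux d\'eriv\'ees partielles}, Gauthier-Villars, 1929.

\bibitem[Lev]{Lev} A.~H.~M.~Levelt, \emph{Jordan decomposition for a class of singular differential operators}, Ark. Mat. \textbf{13} (1975), 1--27.

\bibitem[Levy]{Levy} L.~Levy, \emph{Torsion-free and divisible modules over non-integral-domains}, Canad. J. Math. \textbf{15} (1963), 132--151.

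\bibitem[Lew]{Lew} H.~Lewy, \emph{An example of a smooth linear partial differential equation without solution}, Ann. of Math. \textbf{66} (1957), 155--158.

\bibitem[NT]{NT} L.~Nirenberg and F.~Treves, \emph{On local solvability of linear partial differential equations I, II}, Comm. Pure Appl. Math. \textbf{23} (1970).

\bibitem[Ob]{Ob} U.~Oberst, \emph{Multidimensional constant linear systems}, Acta Appl. Math. \textbf{20} (1990), 1--175.

\bibitem[PQ]{PQ} J.-F.~Pommaret and A.~Quadrat, \emph{Algebraic analysis of linear multidimensional control systems}, IMA J. Math. Control Inform. \textbf{16} (1999), 275--297.

\bibitem[PS]{PS} H.~K.~Pillai and S.~Shankar, \emph{A behavioral approach to control of distributed systems}, SIAM J. Control Optim. \textbf{37} (1999), 388--408.

\bibitem[Tr67]{Tr67} F.~Treves, \emph{Topological vector spaces, distributions and kernels}, Academic Press, 1967.

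\bibitem[Tr76]{Tr76} F.~Treves, \emph{Study of a model in the theory of complexes of pseudodifferential operators}, Ann. of Math. \textbf{104} (1976), 269--324.

\bibitem[Ze]{Ze} E.~Zerz, \emph{An algebraic analysis approach to linear time-varying systems}, IMA J. Math. Control Inform. \textbf{23} (2006), 113--126.

\end{thebibliography}

\end{document}
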